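\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\convZ}{\mathbin{\Box}}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.2cm}{0.2cm}$}

\begin{document}

\title{A Rounding Proof of the Convolution Theorem\\
for Integrally Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moriguchi and Murota proved that integral convexity is preserved under
infimal convolution with a separable convex function.
This paper derives their theorem, for arbitrary effective domains,
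directly from the definition of integral convexity.
The proof combines Jensen's inequality with one explicit formula,
which extends a given unbiased rounding of a vector $y$
to compatible roundings of $z$ and $y+z$.
It needs no case analysis, no preliminary theorem for sets,
and no approximation by functions with bounded domains.
Self-contained proofs are also given for their projection theorems
for integrally convex and discrete midpoint convex functions.
\end{abstract}

\noindent
{\bf Keywords}:
Discrete convex analysis, Integrally convex function,
Infimal convolution, Projection, Randomized rounding

\section{Introduction}
\label{SCintro}

Integral convexity, introduced by Favati and Tardella \cite{FT90},
is shared by most of the function classes of discrete convex analysis
\cite{Mbook,MT23}.
A function $f:\ZZ^{n}\to\RR\cup\{+\infty\}$ has this property
if its convex envelopes on the unit cubes of the lattice
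fit together into a convex function $\tilde f$ on $\RR^{n}$.

We study two operations.
The {\em projection} of a function $f$ on $\ZZ^{n+m}$ is
\begin{equation}\label{projdef}
 g(x)=\inf\{f(x,y)\mid y\in\ZZ^{m}\}\qquad(x\in\ZZ^{n}),
\end{equation}
and the {\em convolution} of functions $f$ and $\varphi$ on $\ZZ^{n}$ is
\begin{equation}\label{convdef}
 (f\convZ\varphi)(x)=\inf\{f(y)+\varphi(z)\mid y+z=x,\ y,z\in\ZZ^{n}\}
 \qquad(x\in\ZZ^{n}).
\end{equation}
As in \cite{MM19}, these infima are assumed never to equal $-\infty$.
They need not be attained.
Moriguchi and Murota \cite{MM19} established the following.
\begin{itemize}
\item
If $f$ is integrally convex and $\varphi$ is separable convex,
then $f\convZ\varphi$ is integrally convex.
We call this the {\em convolution theorem}.
\item
Projection preserves integral convexity, global discrete midpoint convexity,
and local discrete midpoint convexity.
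\end{itemize}

Their proof of the convolution theorem has three stages.
First, the Minkowski sum of an integrally convex set and a box is treated
one coordinate at a time, by rearranging a convex combination in two cases.
Second, functions with bounded domains are reduced to sets through
the characterization of integral convexity by minimizer sets
\cite[Theorem~3.29]{Mbook}.
Third, boundedness is removed by a limiting argument, which rests on
the local characterization of integral convexity \cite{FT90,MMTT19}.
Subsequent work on operations is surveyed in \cite{Msurvey,MT23}.
The only other route known to us combines the projection theorem
with a later theorem of Murota \cite{Mnet} on splitting of variables,
which then carries the difficulty (Remark~\ref{RMsplit}).

This paper offers the following.
\begin{itemize}
\item
A direct proof of the convolution theorem (Theorem~\ref{THconv}),
which is our main purpose.
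We read $\tilde f(y)$ as the least expected value of $f$
over unbiased random roundings of $y$.
Any such rounding can be written as $\lfloor V\rfloor$
with each $V_{i}$ uniform on $[y_{i},y_{i}+1)$.
The essential step is to take expectations in
\[
 (f\convZ\varphi)(\lfloor V+z\rfloor)\ \le\
 f(\lfloor V\rfloor)+\varphi(\lfloor V+z\rfloor-\lfloor V\rfloor).
\]
\item
Proofs of the three projection theorems from the definitions
(Theorems~\ref{THprojIC} and~\ref{THprojDMC}).
\end{itemize}

The probabilistic devices are classical.
Taking differences of integer parts after a common uniform shift
is Madow's systematic sampling \cite{Mad49};
see \cite{BTV99} for related roundings in optimization.
Recovering a uniform variable from a discrete one is
the distributional transform \cite{Rus09}.
The closest predecessor of our argument is the first stage of the proof in \cite{MM19},
which in effect builds the same coupling by hand in a single coordinate.
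The saving here comes from writing the coupling in closed form,
for all coordinates at once, and from applying it to function values.

Section~\ref{SCprelim} restates the definitions in terms of roundings.
Projection is the subject of Section~\ref{SCproj}
and convolution that of Section~\ref{SCconv},
which can be read immediately after Section~\ref{SCic}.
Section~\ref{SCconcl} compares the proofs with the original ones.

\section{Preliminaries}
\label{SCprelim}

\subsection{Notation and roundings}

Functions take values in $\RR\cup\{+\infty\}$, and
$\dom f=\{x\mid f(x)<+\infty\}$.
The indicator function $\delta_{S}$ equals $0$ on $S$ and $+\infty$ elsewhere.
The symbols $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ act componentwise.
We write $\E$ for expectation, with the convention $0\cdot(+\infty)=0$.

For $x\in\RR^{n}$ let $N(x)=\{u\in\ZZ^{n}\mid \|u-x\|_{\infty}<1\}$.
A {\em rounding} of $x$ is a random vector $X$
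with values in $N(x)$ and $\E X=x$.
Its components may be dependent.
A distribution on $\{\lfloor x_{i}\rfloor,\lceil x_{i}\rceil\}$ has mean $x_{i}$
exactly when each of these integers $k$ has probability $1-|k-x_{i}|$.
Hence a random integer vector $X$ is a rounding of $x$ if and only if
\begin{equation}\label{marginal}
 \Pr[X_{i}=k]=\text{length of }\,[k,k+1)\cap[x_{i},x_{i}+1)
 \qquad(k\in\ZZ,\ 1\le i\le n).
\end{equation}

\subsection{Integrally convex functions}
\label{SCic}

The {\em local convex extension} of a function $f$ on $\ZZ^{n}$ is
\begin{equation}\label{locext}
 \tilde f(x)=\min\{\E f(X)\mid X\text{ is a rounding of }x\}
 \qquad(x\in\RR^{n}).
\end{equation}
This is the usual definition, with the coefficients of a convex combination
regarded as probabilities.
The minimum is attained, since when finite it is the minimum
of a linear function over a polytope.
Note that $\tilde f=f$ on $\ZZ^{n}$.
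The function $f$ is {\em integrally convex} if $\tilde f$ is convex.
We use this definition in the following form.

\begin{lemma}\label{LMjensen}
A function $f$ is integrally convex if and only if
\begin{equation}\label{jensen}
 \tilde f(\E X)\le \E f(X)
\end{equation}
for every random vector $X$ taking finitely many values in $\dom f$.
\end{lemma}
\begin{proof}
If $\tilde f$ is convex, then \eqref{jensen} is Jensen's inequality.
Conversely, let $x,x'\in\dom\tilde f$ and $0<\lambda<1$.
Draw $X$ from a minimizing rounding of $x$ with probability $\lambda$,
and from one of $x'$ otherwise.
Then \eqref{jensen} reads
$\tilde f(\lambda x+(1-\lambda)x')\le\lambda\tilde f(x)+(1-\lambda)\tilde f(x')$.
\end{proof}

A set $S\subseteq\ZZ^{n}$ is {\em integrally convex} if every point $x$
of its convex hull lies in the convex hull of $S\cap N(x)$.
This is \eqref{jensen} for $f=\delta_{S}$,
so statements about sets are special cases of statements about functions.

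A function $\varphi(z)=\sum_{i=1}^{n}\varphi_{i}(z_{i})$ on $\ZZ^{n}$
is {\em separable convex} if each $\dom\varphi_{i}$ is an interval of integers%
\footnote{The interval may be unbounded.
This standard requirement is also used in \cite{MM19}.
It excludes functions such as $\delta_{\{0,3\}}$,
which satisfy the three-term inequality only formally.}
and $\varphi_{i}(t-1)+\varphi_{i}(t+1)\ge 2\varphi_{i}(t)$ for all $t\in\ZZ$.
Equivalently, each piecewise linear interpolation $\tilde\varphi_{i}$ is convex.
By \eqref{marginal}, all roundings $Z$ of $z$ give $\E\varphi(Z)$ the same value
$\sum_{i}\tilde\varphi_{i}(z_{i})$.
Therefore $\tilde\varphi$ is convex and
\begin{equation}\label{sep}
 \E\varphi(Z)=\tilde\varphi(z)\qquad\text{for {\em every} rounding $Z$ of $z$}.
\end{equation}

\subsection{Discrete midpoint convexity}

The following notions from \cite{MMTT20} are needed only in Section~\ref{SCprojDMC}.
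We call $\lceil(p+q)/2\rceil$ and $\lfloor(p+q)/2\rfloor$
the {\em discrete midpoints} of $p,q\in\ZZ^{n}$.
A set is {\em discrete midpoint convex} if it contains the discrete midpoints
of any two of its points $p,q$ with $\|p-q\|_{\infty}\ge2$.
A function $f$ is {\em globally discrete midpoint convex} if
\begin{equation}\label{dmc}
 f(p)+f(q)\ge
 f\left(\left\lceil\frac{p+q}{2}\right\rceil\right)
 +f\left(\left\lfloor\frac{p+q}{2}\right\rfloor\right)
\end{equation}
whenever $\|p-q\|_{\infty}\ge2$.
It is {\em locally discrete midpoint convex} if $\dom f$ is discrete midpoint convex
and \eqref{dmc} holds whenever $\|p-q\|_{\infty}=2$.

\section{Projection Operation}
\label{SCproj}

In this section $g$ denotes the projection \eqref{projdef} of $f$.

\subsection{Integrally convex functions}

\begin{theorem}[\cite{MM19}]\label{THprojIC}
If $f$ is integrally convex, then so is $g$.
\end{theorem}
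\begin{proof}
Let $X$ take finitely many values in $\dom g$, and let $\varepsilon>0$.
Choose an integer vector $Y$, as a function of $X$,
with $f(X,Y)\le g(X)+\varepsilon$.
Let $(X',Y')$ be a rounding of $(\E X,\E Y)$ that attains the minimum in \eqref{locext}.
Then $X'$ is a rounding of $\E X$, and
\begin{align*}
 \tilde g(\E X)&\le\E g(X')\le\E f(X',Y')=\tilde f(\E X,\E Y)\\
 &\le\E f(X,Y)\le\E g(X)+\varepsilon .
\end{align*}
As $\varepsilon$ is arbitrary, Lemma~\ref{LMjensen} applies to $g$.
\end{proof}

\subsection{Discrete midpoint convex functions}
\label{SCprojDMC}

For the local version we need \eqref{dmc} for certain distant pairs.
The first lemma is a form of the parallelogram property of
Moriguchi, Murota, Tamura and Tardella \cite[Theorem~2.7]{MMTT20},
and \eqref{paral} below is a case of their parallelogram inequality.
We prove both, so that nothing has to be quoted.
Call integer vectors $a,b$ {\em balanced} if $a-b\in\{0,1\}^{n}\cup\{0,-1\}^{n}$,
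that is, if $a$ and $b$ are their own discrete midpoints.

\begin{lemma}\label{LMpath}
Let $S\subseteq\ZZ^{n}$ be discrete midpoint convex, $p,q\in S$,
and $l=\|q-p\|_{\infty}\ge2$.
Then $q-p$ is a sum of pairwise balanced vectors $d^{1},\dots,d^{l}$ such that
$p+\sum_{k\in J}d^{k}\in S$ for all $J\subseteq\{1,\dots,l\}$.
\end{lemma}
\begin{proof}
Fix $j$ with $|q_{j}-p_{j}|=l$.
A {\em path} is a sequence $p=p^{0},\dots,p^{l}=q$ in $S$ whose steps
$d^{k}=p^{k}-p^{k-1}$ all have $j$th component $(q_{j}-p_{j})/l$.
A path exists: keep inserting a discrete midpoint between consecutive points
whose $j$th components differ by two or more.
Choose a path minimizing the nonnegative integer $\sum_{k}Q(d^{k})$, where
\[
 Q(w)=\sum_{r}w_{r}^{2}+\sum_{r<s}(w_{r}-w_{s})^{2}.
\]

Let $a,b$ be consecutive steps, with discrete midpoints $a',b'$.
Since $|a_{j}+b_{j}|=2$, replacing $a,b$ by $a',b'$ in either order gives a path.
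Minimality and the identity $2Q(a)+2Q(b)=Q(a+b)+Q(a-b)$ yield
$Q(a-b)\le Q(a'-b')$.
Each square in $Q(a'-b')$ is $0$ or $1$ and has the parity of the corresponding
square in $Q(a-b)$, so it cannot exceed that square.
Corresponding squares are therefore equal, and all are at most $1$.
This means that $a,b$ are balanced.

Thus $\{a,b\}=\{a',b'\}$, and exchanging $a$ and $b$ gives another minimizing path.
By repetition, every ordering of the steps gives a minimizing path.
The lemma follows, since any two steps can be made consecutive
and any set of steps can be put first.
\end{proof}

\begin{lemma}\label{LMtwo}
A locally discrete midpoint convex function $f$ satisfies \eqref{dmc}
for all $p,q\in\dom f$ such that $|p_{i}-q_{i}|=2$ for some $i$.
\end{lemma}
\begin{proof}
We use induction on $l=\|q-p\|_{\infty}$, the case $l=2$ being the definition.
Let $l\ge3$ and apply Lemma~\ref{LMpath} to $\dom f$.
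In each coordinate $r$ the $l$ steps differ by at most one and sum to $q_{r}-p_{r}$.
So exactly $|q_{r}-p_{r}|$ of them have $r$th component
$\operatorname{sign}(q_{r}-p_{r})$, and the others have $r$th component $0$.
In particular some step, say $d=d^{1}$, has $d_{i}=0$,
and $\|d+d^{k}\|_{\infty}=2$ for all $k$.

Put $u^{1}=p$ and $u^{k}=u^{k-1}+d^{k}$ for $2\le k\le l$, so that $u^{l}=q-d$.
All $u^{k}$ and $u^{k}+d$ lie in $\dom f$.
The points $u^{k-1}$ and $u^{k}+d$ are at distance two,
and their discrete midpoints are $u^{k}$ and $u^{k-1}+d$.
By \eqref{dmc}, $f(u^{k}+d)-f(u^{k})$ is nondecreasing in $k$.
Comparing $k=1$ with $k=l$ gives
\begin{equation}\label{paral}
 f(p)+f(q)\ge f(p+d)+f(q-d).
\end{equation}
The pair $p+d,\ q-d$ has the same sum as $p,q$
and still differs by two in coordinate $i$.
Its distance is less than $l$: the absolute difference in coordinate $r$ is
$|q_{r}-p_{r}|<l$ if $d_{r}=0$, and $\bigl||q_{r}-p_{r}|-2\bigr|<l$ otherwise.
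The induction hypothesis for this pair and \eqref{paral} give \eqref{dmc}.
\end{proof}

\begin{theorem}[\cite{MM19}]\label{THprojDMC}
If $f$ is globally (resp., locally) discrete midpoint convex, then so is $g$.
\end{theorem}
\begin{proof}
Let $x,x'\in\dom g$ with $\|x-x'\|_{\infty}\ge2$ (resp., $=2$), and let $\varepsilon>0$.
Choose $p=(x,y)$ and $q=(x',y')$ with $f(p)+f(q)\le g(x)+g(x')+\varepsilon$.
Then \eqref{dmc} holds by definition (resp., by Lemma~\ref{LMtwo}),
and its right-hand side is at least
$g(\lceil(x+x')/2\rceil)+g(\lfloor(x+x')/2\rfloor)$.
As $\varepsilon$ is arbitrary, $g$ satisfies \eqref{dmc} at $x,x'$.
In the local case, $\dom g$ is discrete midpoint convex
by the global case applied to $\delta_{\dom f}$.
\end{proof}

\section{Convolution Operation}
\label{SCconv}

\subsection{The theorem}

\begin{theorem}[{\cite[Theorems 4.1 and 4.2]{MM19}}]\label{THconv}
Let $f$ be integrally convex and $\varphi$ separable convex on $\ZZ^{n}$,
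with $f\convZ\varphi>-\infty$ everywhere.
Then $f\convZ\varphi$ is integrally convex.
In particular, $S+B$ is integrally convex for every integrally convex set $S$
and every integer box $B$, bounded or not.
\end{theorem}

The assertion about sets is the case $f=\delta_{S}$, $\varphi=\delta_{B}$,
because $\delta_{S}\convZ\delta_{B}=\delta_{S+B}$.

\subsection{Proof of Theorem~\ref{THconv}}

\begin{lemma}\label{LMround}
Let $y,z\in\RR^{n}$ and let $Y$ be any rounding of $y$.
Then one can define, jointly with $Y$, a rounding $Z$ of $z$
such that $Y+Z$ is a rounding of $y+z$.
\end{lemma}
\begin{proof}
Given $Y$, draw each $V_{i}$ uniformly from $[Y_{i},Y_{i}+1)\cap[y_{i},y_{i}+1)$,
so that $Y=\lfloor V\rfloor$.
By \eqref{marginal}, each such interval is chosen with probability equal to its length.
Hence $V_{i}$ is uniform on $[y_{i},y_{i}+1)$.
Then $V_{i}+z_{i}$ is uniform on $[y_{i}+z_{i},y_{i}+z_{i}+1)$,
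and \eqref{marginal} shows that $\lfloor V+z\rfloor$ is a rounding of $y+z$.
Put
\[
 Z=\lfloor V+z\rfloor-\lfloor V\rfloor .
\]
We have $\E Z=(y+z)-y=z$.
Also $|Z_{i}-z_{i}|<1$, since $Z_{i}-z_{i}$ is the difference between
the fractional parts of $V_{i}$ and $V_{i}+z_{i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THconv}]
Write $g=f\convZ\varphi$.
For $y,z\in\RR^{n}$, take a rounding $Y$ of $y$ with $\E f(Y)=\tilde f(y)$,
and take $Z$ from Lemma~\ref{LMround}.
By \eqref{locext}, \eqref{convdef} and \eqref{sep},
\begin{equation}\label{key}
 \tilde g(y+z)\le\E g(Y+Z)\le\E f(Y)+\E\varphi(Z)=\tilde f(y)+\tilde\varphi(z).
\end{equation}
Now let $X$ take finitely many values in $\dom g$, and let $\varepsilon>0$.
Choose integer vectors $Y',Z'$, as functions of $X$, with
$X=Y'+Z'$ and $f(Y')+\varphi(Z')\le g(X)+\varepsilon$.
By \eqref{key} and the convexity of $\tilde f$ and $\tilde\varphi$,
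\[
 \tilde g(\E X)\le\tilde f(\E Y')+\tilde\varphi(\E Z')
 \le\E f(Y')+\E\varphi(Z')\le\E g(X)+\varepsilon .
\]
As $\varepsilon$ is arbitrary, $g$ is integrally convex by Lemma~\ref{LMjensen}.
\end{proof}

\begin{example}
Separability enters through \eqref{sep}, which lets us accept whichever rounding
Lemma~\ref{LMround} supplies.
To see why this matters, take the integrally convex sets
$S_{1}=\{(0,0),(1,1)\}$ and $S_{2}=\{(1,0),(0,1)\}$,
whose sum is not integrally convex \cite[Example~3.15]{Mbook}.
Let $y=z=(1/2,1/2)$ and let $Y$ be uniform on $S_{1}$.
Then $Y+Z$ must equal $(1,1)$, which forces $Z\in S_{1}$.
Thus $\E\delta_{S_{2}}(Z)=+\infty$, although $\tilde\delta_{S_{2}}(z)=0$.
\finbox
\end{example}

\begin{remark}\label{RMsplit}
Murota's splitting theorem \cite{Mnet} implies that $F(x,w)=f(x+w)$
is integrally convex on $\ZZ^{2n}$ if $f$ is integrally convex.
One can deduce Theorem~\ref{THconv} from it by checking that
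$F(x,w)+\varphi(-w)$ is integrally convex and projecting out $w$.
Lemma~\ref{LMround} makes this detour unnecessary, and also proves the statement about $F$.
Indeed, apply it with $y=x+w$, $z=-w$ and a minimizing rounding $Y$.
Then $(Y+Z,-Z)$ is a rounding of $(x,w)$, so $\tilde F(x,w)\le\tilde f(x+w)$,
and \eqref{jensen} for $F$ follows from \eqref{jensen} for $f$.
\finbox
\end{remark}

\section{Concluding Remarks}
\label{SCconcl}

Inequality \eqref{key} was obtained without using the convexity of either function.
It holds for every $f$ and every separable $\varphi$ with $f\convZ\varphi>-\infty$,
and it contains all that is discrete in the convolution theorem.
The rest is the usual argument that infimal convolution preserves convexity.
Table~\ref{TBcompare} lists what each proof relies on.

\begin{table}[ht]
\caption{Ingredients of the proofs (d.m.c.: discrete midpoint convex)}
\label{TBcompare}
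\begin{center}
\small
\begin{tabular}{l|l|l}
\hline
result & Moriguchi--Murota \cite{MM19} & this paper\\
\hline\hline
convolution & theorem for sets (two cases), & Lemma~\ref{LMround},\\
 & characterization by minimizers, & Jensen's inequality\\
 & local characterization, & \\
 & truncation and two limit lemmas & \\
\hline
projection, & theorem for sets, & Jensen's inequality\\
integrally convex & local characterization & \\
\hline
projection, & definition & the same argument\\
globally d.m.c. & & \\
\hline
projection, & parallelogram inequality (quoted), & Lemma~\ref{LMpath},\\
locally d.m.c. & a reduction and three cases & one induction\\
\hline
\end{tabular}
\end{center}
\end{table}

\end{document}
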